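# Attacking a Sliding Window without a Clock: Sharp Robustness Certificates for Random Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Robustness certificates for sliding-window models cover two adversaries: one perturbs each item of the stream once, and the other re-attacks it in every window. Both receive the same guarantee, which becomes vacuous when the average perturbation reaches order $1/w$, where $w$ is the window size. In this work, we show that the first adversary is weaker by an unbounded factor on natural classes of random streams. For Gaussian smoothing, we prove that the worst accuracy loss over all models at budget $c\sqrt{2\log w}/w$ converges to $\min(1,c/\kappa)$. We determine $\kappa$ for correlated Gaussian streams, in terms of their spectrum, and for bounded i.i.d. streams, in terms of a strong data processing constant. For the latter streams, smoothing noise with exponential tails raises the tolerable budget to order $\log w/w$, which is optimal among fixed i.i.d. additive noises. All certificates are independent of the stream length.

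## 1 Introduction

Models for keyword detection, activity recognition and similar tasks apply one network to a window that slides over a stream. Kumar, Sadasivan and Feizi (2023) certified the average performance of such models by adding noise to their inputs. If the average perturbation per item is at most $\epsilon$, the loss in performance is at most $w\psi(\epsilon)$, where $\psi(\epsilon)=\operatorname{erf}(\epsilon/2\sqrt2\sigma)$ for Gaussian noise of variance $\sigma^2$.

They prove this bound for an adversary that perturbs each item once, and again for an adversary that re-attacks it in every window. Their experiments find the second adversary markedly stronger, but their theorems do not distinguish the two.

There is a structural difference between these adversaries. A re-attacker can keep its perturbation at the position of the window where the model is most sensitive. A perturbation made only once drifts through all $w$ positions, so the model must react to it wherever it sits. This is easy if the stream contains a clock, such as a conspicuous mark every $w$ steps. A random stream has no such marks built in. We therefore ask:

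> On a random stream, how much does an adversary lose by attacking each item only once?

**Technical Challenges:** The perturbation cannot be treated as a signal at an independent random location. The adversary sees the stream and can wait for a rare pattern, which the model may partly recognize through the noise. The stream thus serves as an imperfect clock, and this changes the answer at leading order. A certificate must cover every model, every use of such patterns and every way of spreading the budget.

**Our Contributions:** Let $L_w(\epsilon)$ be the largest expected accuracy loss that an attack-once adversary can cause, over all models, labelings and stream lengths. For Gaussian smoothing and every $c>0$, we prove

$$\lim_{w\to\infty}L_w\Big(\frac{c\sqrt{2\log w}}{w}\Big)=\min\Big(1,\frac c\kappa\Big).\tag{1}$$

For a scalar stationary Gaussian stream with bounded spectral density $S$,

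$$\frac1{\kappa^2}=\inf_{0<\theta<\sigma^2/\|S\|_\infty}\ \frac{1+\theta}{\theta}\int_{-\pi}^{\pi}\frac{1}{\sigma^2-\theta S(\omega)}\,\frac{d\omega}{2\pi}.\tag{2}$$

A white stream of variance $\tau^2$ has $\kappa=\sqrt{\sigma^2+\tau^2}-\tau$. We also treat vector-valued Gaussian streams. In every case, an asymptotically worst model consists of one convolution, max-pooling and a threshold.

For a bounded i.i.d. stream, $\kappa=\sigma\sqrt{1-\eta}$. Here $\eta$ is the largest fraction of relative entropy that survives the smoothing noise.

The choice of noise matters as well. On a bounded i.i.d. stream, the budget at which the worst loss reaches $1/2$ is as follows.

| Adversary | Smoothing noise | Critical budget |
|---|---|---|
| re-attacks | Gaussian | $\Theta(1/w)$ |
| attacks once | bounded | $O(1/w)$ |
| attacks once | Gaussian | $(\kappa/2+o(1))\sqrt{2\log w}/w$ |
| attacks once | Gaussian plus Laplace | $\Theta(\log w/w)$ |
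| attacks once | any fixed additive noise | $O(\log w/w)$ |

Our guarantees are expectations over the stream, whereas the bound $w\psi(\epsilon)$ holds for each fixed stream. Section 6 shows that some assumption on the stream is necessary to pass the scale $1/w$.

## 2 Related Work

Randomized smoothing was developed for static classification (Lecuyer et al., 2019; Cohen et al., 2019). It has been extended to sequential decisions (Kumar et al., 2022), adaptive multi-step defenses (Lyu et al., 2024) and time-warping attacks (Liu et al., 2026). The closest work is Kumar et al. (2023), whose smoothing procedure and threat models we adopt. We know of no earlier certificate that separates those two threat models.

The scale $\sqrt{2\log w}$ is classical in detecting a sparse signal at an unknown location (Ingster, 1997; Donoho and Jin, 2004). That theory accounts for the value $\kappa=\sigma$ on a constant stream. Logarithmic costs of unknown timing also arise in frame synchronization (Chandar et al., 2008) and covert communication (Bash et al., 2016). In our problem, the location and shape of the signal may depend arbitrarily on a background that the model partly observes. Smirnov (2024) studies undetectable data-dependent perturbations of a Gaussian sample, in a setting without sliding windows.

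Agreement on rare events from correlated observations is governed by hypercontractivity and strong data processing (Ahlswede and Gács, 1976; Bogdanov and Mossel, 2011). Our attack on bounded streams uses this idea. Our certificate borrows the reverse hypercontractivity method of Liu et al. (2018) and uses a contraction bound of Klartag and Ordentlich (2024). The perturbation estimate in Appendix B is in the spirit of Polyanskiy and Wu (2016).

## 3 Preliminaries and Notation

We write $|\cdot|$ for the Euclidean norm and $\|\delta\|_1=\sum_j|\delta_j|$ for a sequence of vectors. The symbol $\xi$ denotes an independent standard Gaussian vector of the appropriate dimension, and $\gamma_s=\mathcal N(0,s^2I)$. Relative entropy is $D$, logarithms are natural, $e_1$ is a fixed unit vector, and $\ell_w=\sqrt{2\log w}$. In asymptotic statements, the laws of the stream and the noise are fixed as $w\to\infty$.

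**Streaming ML Setting:** The stream is a stationary process $(x_i)_{i\in\mathbb Z}$ in $\mathbb R^d$. The window $W_i=(x_{i-w+1},\dots,x_i)$ has law $P_w$. Labels $y_i$ lie in a countable set and may depend on the stream in any way. A model is a measurable map $\mu$ from windows to labels, the same at every step. Its performance on $x_1,\dots,x_t$ is

$$Z=\frac1t\sum_{i=w}^t\mathbf 1\{\mu(W_i)=y_i\}.$$

Scoring the incomplete initial windows would change this by at most $w/t$.

**Threat Model:** The adversary knows the model, the entire stream and the labels, and may be randomized. An *attack-once* adversary replaces $x_i$ by $x_i'$, subject to $\sum_{i=1}^t|x_i'-x_i|\le t\epsilon$. A *re-attacker* shows $x_i^k$ in the $k$th window containing $x_i$, subject to $\sum_{i,k}|x_i^k-x_i|\le wt\epsilon$.

**Robustness Procedure:** We add i.i.d. noise to the items, independently of the stream, labels and perturbations. The noise is $\gamma_\sigma$ unless stated otherwise. Let $\tilde Z$ and $\tilde Z'$ be the expected performance without and with the attack. Define

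$$L_w(\epsilon)=\sup|\tilde Z-\tilde Z'|,\qquad \epsilon_w=\inf\{\epsilon:L_w(\epsilon)\ge1/2\},$$

where the supremum is over $t\ge w$, models, labels and attack-once adversaries.

**Stream Classes:** Our sharp results concern two classes.

**(G)** Non-constant stationary Gaussian streams with $\operatorname{Cov}(x_0,x_i)\to0$. A *filter* is a finitely supported sequence $a=(a_i)_{i\in\mathbb Z}$ in $\mathbb R^d$. Put $\operatorname{var}(a)=\operatorname{Var}\sum_i\langle a_i,x_i\rangle$ and

$$\kappa=\inf_{|a_0|=1}\Big(\sqrt{\operatorname{var}(a)+\sigma^2|a|^2}-\sqrt{\operatorname{var}(a)}\Big).\tag{3}$$

Appendix D derives (2) from (3).

**(B)** I.i.d. streams whose item law $\nu$ has support of diameter $\Delta<\infty$. Put

$$\eta(s)=\sup_{0<D(\nu'\|\nu)<\infty}\frac{D(\nu'*\gamma_s\|\nu*\gamma_s)}{D(\nu'\|\nu)},\qquad\kappa=\sigma\sqrt{1-\eta(\sigma)},\tag{4}$$

with $\eta=0$ for a point mass. The relative entropy contraction coefficient of a Markov kernel is at most its total variation coefficient (Del Moral et al., 2003). Hence $\eta(\sigma)\le\psi(\Delta)<1$ and $\kappa>0$.

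## 4 Robustness Certificate

In this section, we prove a certificate that exploits the drift of perturbations through the window. We first turn the gradient of the smoothed model into a guess $(v_1,\dots,v_w)$ of the attacked position. The following lemma shows that a moderate perturbation can do harm only if this guess is good.

**Lemma 4.1.** *Suppose the noise on a window is $\zeta\xi+N$, where $\zeta>0$ and $N$ is independent of $\xi$. Fix a model, an attack-once adversary and $r>0$. There are functions $v_j\ge0$ with $\sum_{j=1}^wv_j\le1$, and random vectors $(X,\delta)$ satisfying*

$$X\sim P_w,\qquad\|\delta\|_1\le r,\qquad\mathbb E|\delta_j|\le\epsilon\ \text{ for every }j,\tag{5}$$

*such that*

$$|\tilde Z-\tilde Z'|\le\frac{w\epsilon}r+\frac m\zeta,\qquad m=\mathbb E\sum_j|\delta_j|\sqrt{U_j(X+u\delta)}.$$

*Here $U_j(x)=\mathbb E\,v_j(x+N)$, and $u$ is independent and uniform on $[0,1]$. The term $w\epsilon/r$ can be dropped if no window is ever perturbed by more than $r$ in $\|\cdot\|_1$.*

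*Proof.* Let $h_y(z)=\mathbb P(\mu(z+\zeta\xi)=y)$. Then

$$\zeta\nabla h_y(z)=\mathbb E\big[\xi\,\mathbf 1\{\mu(z+\zeta\xi)=y\}\big].$$

The coordinates of $\xi$ are orthonormal in $L^2$, so Bessel's inequality gives $\zeta^2|\nabla h_y|^2\le h_y$. Define $v_j=\zeta^2\sum_y|\nabla_jh_y|^2$, where $\nabla_j$ is the gradient in the $j$th item. Then $\sum_jv_j\le1$. By Jensen's inequality, $G_y(x)=\mathbb E\,h_y(x+N)$ satisfies

$$|\nabla_jG_y(x)|\le\zeta^{-1}\sqrt{U_j(x)}\quad\text{for every }y.\tag{6}$$

Draw $I$ uniformly from $\{1,\dots,t\}$ and set $X=W_I$, which has law $P_w$. Let $\delta^\circ$ be the perturbation of this window if $I\ge w$, and zero otherwise. Then

$$\tilde Z-\tilde Z'=\mathbb E\big[G_{y_I}(X)-G_{y_I}(X+\delta^\circ)\big].$$

Each item occupies position $j$ at most once, so

$$\mathbb E|\delta_j^\circ|=\frac1t\sum_{i=w}^t\mathbb E|x'_{i-w+j}-x_{i-w+j}|\le\epsilon.$$

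Set $\delta=\delta^\circ\mathbf 1\{\|\delta^\circ\|_1\le r\}$. Markov's inequality gives $\mathbb P(\delta\ne\delta^\circ)\le w\epsilon/r$. Integrating (6) along the segment from $X$ to $X+\delta$ completes the proof. ∎

The last property in (5) is what separates the threat models. A re-attacker obeys only $\sum_j\mathbb E|\delta_j|\le w\epsilon$.

Next, we measure how well the attacked position can be signaled. We say that the stream is *contractive* with parameters $0<s<\sigma$, $0\le\lambda<1$, $\beta>0$ and $C\ge0$ if

$$D\big(\operatorname{Law}(X+\delta+s\xi)\,\|\,P_w*\gamma_s\big)\le\lambda D(Q\|P_w)+\Gamma(r),\qquad\Gamma(r)=\frac{r^2}{2\beta^2}+Cr.\tag{7}$$

This must hold for all $w$ and $r$, and all jointly distributed $(X,\delta)$ with $X\sim Q$, $D(Q\|P_w)<\infty$ and $\|\delta\|_1\le r$.

Informally, identifying a position takes $\log w$ nats. Waiting for a rare pattern conveys at most $\lambda\log w$ of them, and the perturbation must pay for the rest. We now make this accounting precise by reweighting each position according to the harm done there.

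**Theorem 4.2.** *Suppose (7) holds. Let $\zeta^2=(\sigma^2-s^2)/2$ and $\alpha=(\sigma^2-s^2)/(3\sigma^2+s^2)$. For all $w$ and all $\epsilon,r>0$,*

$$L_w(\epsilon)\le\frac{w\epsilon}r+\frac r\zeta\Big(e^{\Gamma(r)}(\epsilon/r)^{1-\lambda}\Big)^{\alpha}.\tag{8}$$

*The first term can be dropped for adversaries that perturb no window by more than $r$.*

*Proof.* Apply Lemma 4.1 with $N\sim\mathcal N(0,(s^2+\zeta^2)I)$. We may assume $m>0$. Adjoin a position $J$ to the probability space through the probability measure

$$\mathbb Q(J=j,d\omega)=m^{-1}|\delta_j|\sqrt{U_j(X+u\delta)}\;\mathbb P(d\omega).$$

Under $\mathbb Q$, let $Y=X+u\delta+s\xi$ with a new independent $\xi$. Write $q_j=\mathbb Q(J=j)$, let $H$ be the entropy of $J$, and put $g=\log(r/m)$. Let $Q_j$ and $Q_j'$ be the laws of $X$ and $Y$ given $J=j$.

*The position is uncertain.* Since $U_j\le1$, (5) gives $q_j\le\epsilon/m$. Therefore

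$$H\ge\log(r/\epsilon)-g.\tag{9}$$

*The noisy window reveals little about it.* The $\mathbb Q$-law $\bar Q$ of $X$ has density at most $r/m$ with respect to $P_w$. Hence

$$\sum_jq_jD(Q_j\|P_w)=I_{\mathbb Q}(J;X)+D(\bar Q\|P_w)\le H+g.$$

Applying (7) to $(X,u\delta)$ conditionally on $J=j$ gives

$$\sum_jq_jD(Q_j'\|P_w*\gamma_s)\le\lambda(H+g)+\Gamma(r).\tag{10}$$

*The model's guess reveals it.* Reverse hypercontractivity (Borell, 1982) states that, for $f\ge0$, $0<\varrho<1$ and independent standard Gaussians $\xi,\xi'$,

$$\mathbb E_\xi\log\mathbb E_{\xi'}f\big(\varrho\xi+\sqrt{1-\varrho^2}\,\xi'\big)\ge\frac1{1-\varrho^2}\log\mathbb E\big[f(\xi)^{1-\varrho^2}\big].$$

Put $V_j(z)=\mathbb E\,v_j(z+\zeta\xi)$ and $R=(s^2+\zeta^2)/\zeta^2$. Take $f(z)=v_j(x+\sqrt{s^2+\zeta^2}\,z)$ and $1-\varrho^2=1/R$. Since $f^{1/R}\ge f$, we obtain

$$\mathbb E\log V_j(x+s\xi)\ge R\log U_j(x).$$

Also $\mathbb E_{\mathbb Q}[U_J(X+u\delta)^{-1/2}]\le r/m$. Jensen's inequality now gives $\mathbb E_{\mathbb Q}\log V_J(Y)\ge-2Rg$.

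The numbers $p_j=\int V_j\,d(P_w*\gamma_s)$ sum to at most one, so $\sum_jq_j\log p_j\le-H$. By the variational formula for relative entropy and (10),

$$-2Rg\le\sum_jq_j\big[D(Q_j'\|P_w*\gamma_s)+\log p_j\big]\le\lambda(H+g)+\Gamma(r)-H.$$

Substituting (9) yields

$$(2R+1)g\ge(1-\lambda)\log(r/\epsilon)-\Gamma(r).$$

Since $m=re^{-g}$ and $\alpha=1/(2R+1)$, this proves (8). ∎

The second term of (8) does not involve the window size. For $r=b\ell_w$ and $\epsilon=c\ell_w/w$, the certificate reads

$$L_w(c\ell_w/w)\le\frac cb+w^{-\alpha(1-\lambda-b^2/\beta^2)+o(1)}.\tag{11}$$

The last term vanishes whenever $b<\beta\sqrt{1-\lambda}$. The next two lemmas supply the parameters.

**Lemma 4.3.** *For a stream in (G) and $0<b<\kappa$, condition (7) holds with $\beta\sqrt{1-\lambda}>b$. The same conclusion holds for $0<b<\sqrt{\sigma^2+\tau^2}-\tau$ on any stationary stream whose laws $P_w$ all satisfy the log-Sobolev inequality $\operatorname{Ent}(f^2)\le2\tau^2\mathbb E|\nabla f|^2$, where $\tau>0$.*

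**Lemma 4.4.** *For a stream in (B) and $0<b<\kappa$, condition (7) holds with $\beta\sqrt{1-\lambda}>b$.*

We prove these in Appendices A and B. The log-Sobolev case extends the certificate to correlated non-Gaussian streams.

## 5 Attacking Each Item Once

We now construct attacks that match the certificate. Let $n=\lfloor w/\log w\rfloor$. A *trigger of cost $r_w$* is a sequence of sets $\mathcal T_w$, each consisting of blocks of one length at most $n$, with two properties:

1. A smoothed clean block lies in $\mathcal T_w$ with probability $o(1/w)$.
2. Some rule perturbs $x_1,\dots,x_n$ by a total of at most $r_w$ so that, after smoothing, they contain a block in $\mathcal T_w$ with probability $1-o(1)$.

**Lemma 5.1.** *A trigger of cost $r_w$ gives $L_w(\epsilon)\ge\min(1,w\epsilon/r_w)-o(1)$, uniformly in $\epsilon>0$. The attack perturbs no window by more than $r_w$.*

*Proof.* Let every label be $0$. The model outputs $1$ if its window contains a block in $\mathcal T_w$, and $0$ otherwise. Its clean error is $o(1)$ by a union bound.

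Divide time into epochs of length $T=\lceil\max(w+n,r_w/\epsilon)\rceil$. Apply the rule to the first $n$ items of each complete epoch. This respects the budget, and no window meets two attacked segments. Every attacked segment after the first lies entirely within $w-n+1$ scored windows. As $t\to\infty$, the error under attack is therefore at least

$$(1-o(1))\frac{w-n+1}T=(1-o(1))\min(1,w\epsilon/r_w).\qquad∎$$

To build cheap triggers, the adversary waits for the stream to produce as much of the trigger as possible. It then completes the trigger with one spike.

**Theorem 5.2.** *Equation (1) holds for every stream in (G) or (B), with right-hand side $1$ if $\kappa=0$. In particular, $\epsilon_w=(\kappa/2+o(1))\ell_w/w$.*

*Proof.* The upper bound is trivial if $\kappa=0$. Otherwise it follows from (11) and Lemmas 4.3 and 4.4 by letting $b\uparrow\kappa$. For the lower bound, it suffices to construct a trigger of cost $b\ell_w$ for each $b>\kappa$.

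*Class (G).* We may assume that the stream is centered. Choose a filter with $|a_0|=1$ and a number $\rho>0$ such that $\tau_1-\tau_0+3\rho\le b$, where $\tau_0^2=\operatorname{var}(a)$ and $\tau_1^2=\tau_0^2+\sigma^2|a|^2$. Let $\mathcal T_w$ consist of the blocks whose inner product with $a$ is at least $(\tau_1+\rho)\ell_w$. A smoothed clean block qualifies with probability at most $w^{-(1+\rho/\tau_1)^2}=o(1/w)$.

Consider the clean responses $F_i=\sum_j\langle a_j,x_{i+j}\rangle$ at the positions where the filter fits inside $1,\dots,n$. We claim that some $F_i$ is at least $(\tau_0-\rho)\ell_w$ with probability $1-o(1)$. This is immediate if $\tau_0=0$.

Otherwise, fix a small $\rho'>0$. Subsampling at a large constant spacing leaves $n'=w^{1-o(1)}$ responses with pairwise correlations at most $\rho'$. By Slepian's lemma, their maximum stochastically dominates

$$\tau_0\Big(\sqrt{\rho'}\,g_0+\sqrt{1-\rho'}\max_{1\le i\le n'}g_i\Big),$$

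where the $g_i$ are independent standard normals. This is $(\tau_0\sqrt{1-\rho'}+o(1))\ell_w$ in probability, which proves the claim.

At the first such $i$, the adversary adds $b\ell_wa_0$ to $x_i$. The response becomes at least $(\tau_1+2\rho)\ell_w$. Smoothing adds an independent normal variable of constant variance, so the block lies in $\mathcal T_w$ with probability $1-o(1)$.

*Class (B).* If $\nu$ is a point mass, the preceding construction works with a one-term filter. Otherwise, (4) provides a law $\nu'$ and a number $\rho\in(0,1)$ with

$$(1-\rho)^3\Big(\frac{D_1}{D_0}+\frac{b^2}{\sigma^2}\Big)>1,$$

where $D_0=D(\nu'\|\nu)$ and $D_1=D(\nu'*\gamma_\sigma\|\nu*\gamma_\sigma)$. Both are finite and positive, since Gaussian convolution is injective. Set $k=\lfloor(1-\rho)^2\log w/D_0\rfloor$. Let $\mathcal T_w$ consist of the blocks $(z_1,\dots,z_{k+1})$ with

$$\sum_{i\le k}\log\frac{d(\nu'*\gamma_\sigma)}{d(\nu*\gamma_\sigma)}(z_i)\ge(1-\rho)kD_1,\qquad\langle e_1,z_{k+1}\rangle\ge(1-\rho)b\ell_w.$$

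On a smoothed clean block, these events are independent. Markov's inequality and the Gaussian tail bound show that their joint probability is at most

$$w^{-(1-\rho)^3D_1/D_0-(1-\rho)^2b^2/\sigma^2+o(1)}=o(1/w).$$

The adversary scans disjoint blocks of length $k+1$. Let $\Lambda$ be the likelihood ratio $d\nu'^{\otimes k}/d\nu^{\otimes k}$ of the first $k$ items of a block, and let $M=w^{1-\rho}$. The block is accepted with probability $(\Lambda/M)\mathbf 1\{\Lambda\le M\}$.

Under $\nu'^{\otimes k}$, the law of large numbers gives $\Lambda\le M$ with probability $1-o(1)$. Each block is thus accepted with probability $(1-o(1))/M$. Since $n/(k+1)\gg M$, some block is accepted with probability $1-o(1)$. The first $k$ items of the first accepted block have law $\nu'^{\otimes k}$ conditioned on $\Lambda\le M$, which is within $o(1)$ of $\nu'^{\otimes k}$ in total variation.

The adversary adds $b\ell_we_1$ to the last item of that block. After smoothing, the first inequality holds with probability $1-o(1)$ by the law of large numbers. So does the second, because the items are bounded. ∎

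The attack on (B) is online. The attack on (G) needs a look-ahead that does not grow with $w$, and none for a white stream.

If the adversary cannot save its budget for occasional large attacks, the linear growth in (1) becomes a sharp threshold.

**Corollary 5.3.** *For a stream in (G) or (B), restrict the attack-once adversary to a total perturbation of at most $b\ell_w$ in every window. The worst loss is at most $w^{-\Omega(1)}$ if $b<\kappa$, and is $1-o(1)$ if $b>\kappa$.*

*Proof.* Put $r=b\ell_w$. The stream is covered by at most $2t/w$ windows, so the average perturbation is at most $2r/w$. For $b<\kappa$, use (11) without its first term, as Theorem 4.2 permits. For $b>\kappa$, use the triggers above and Lemma 5.1 with $\epsilon=r/w$. ∎

## 6 Attacking Each Window

A re-attacker does not have to signal the attacked position, and the logarithmic factor disappears.

**Proposition 6.1.** *On every stationary stream with Gaussian smoothing, the critical budget against a re-attacker is $\Theta(1/w)$.*

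*Proof.* The lower bound follows from the certificate $w\psi(\epsilon)\le w\epsilon/(\sigma\sqrt{2\pi})$ of Kumar et al. (2023).

For the upper bound, choose $B$ so that a smoothed clean item $z$ satisfies $|\langle e_1,z\rangle|<B/2$ with probability at least $7/8$. Let all labels be $0$, and let the model output $1$ exactly when its newest item has $\langle e_1,z\rangle\ge B/2$. Set $x_i^1=x_i+Be_1$ and $x_i^k=x_i$ for $k>1$. This uses budget $B/w$, and the loss is at least $3/4$ in the limit $t\to\infty$. ∎

Thus, whenever $\kappa>0$, re-attacking is worth a factor $\Theta(\sqrt{\log w})$ in budget.

An attack-once adversary recovers this factor if the stream may depend on $w$ and contain a clock. Take a scalar stream that equals $M$ once every $w$ steps, with uniform phase, and zero otherwise. Add $B$ to each mark, and let the model err when its largest input exceeds $M+B/2$. As $M,t\to\infty$, the loss tends to $\psi(B)$ at budget $B/w$. No certificate valid for all streams and models can therefore pass the scale $1/w$.

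## 7 Other Smoothing Distributions

The bound $w\psi(\epsilon)$ treats two smoothing distributions alike if their total variation curves agree near zero. On random streams, their tails change the order of the critical budget.

**Theorem 7.1.** *Fix a stream in (B) and a law for the i.i.d. additive noise.*

1. *If the noise is bounded, then $\epsilon_w=O(1/w)$.*
2. *For every noise law, $\epsilon_w=O(\log w/w)$.*
3. *If the noise is the sum of $\zeta\xi$ and an independent vector with density proportional to $e^{-|z|/\varsigma}$, where $\zeta,\varsigma>0$, then $\epsilon_w=\Theta(\log w/w)$.*

Appendix C contains the proof.

## 8 Conclusion

An adversary that attacks each item once must pay to make the position of its attack recognizable. The randomness of the stream covers part of this cost. We determined the remainder to leading order for Gaussian streams and bounded i.i.d. streams, and showed that exponential-tailed smoothing maximizes its order on the latter.

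These results concern long windows and require knowledge of the stream's law. We have not optimized the finite-$w$ bound (8), and we claim no numerical improvement for short windows such as $w=2$. Sharp constants remain open for Markov streams, for exponential-tailed noise, and for adversaries without look-ahead on correlated Gaussian streams.

## A Proof of Lemma 4.3

**Statement.** *Gaussian and log-Sobolev streams satisfy (7) with $\beta\sqrt{1-\lambda}$ arbitrarily close to the constants in Lemma 4.3.*

*Proof.* We begin with a stream in (G) with $\kappa>0$.

*Step 1: a dual form of $\kappa$.* We claim that there is a single $\theta>0$ such that

$$\theta\operatorname{var}(a)+(1+1/\theta)\kappa^2|a_0|^2\le\sigma^2|a|^2\quad\text{for every filter }a.\tag{12}$$

For $k\ge3$, the image of the unit sphere of $\mathbb R^k$ under a pair of quadratic forms is convex (Brickman, 1961). Hence

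$$\mathcal R=\{(\operatorname{var}(a),|a_0|^2):|a|=1\}$$

is convex, being an increasing union of such images. On the nonnegative quadrant, consider the concave function

$$F(v,z)=2\kappa\sqrt{vz}+\kappa^2z=\inf_{\theta>0}\big[\theta v+(1+1/\theta)\kappa^2z\big].$$

Rearranging and squaring (3) shows that $F\le\sigma^2$ on $\mathcal R$. Separate $\mathcal R$ from the convex set $\mathcal C=\{F>\sigma^2\}$. This gives $(p,q)\ne0$ with

$$\sup_{\mathcal R}(pv+qz)\le\inf_{\mathcal C}(pv+qz).$$

Since $\mathcal C$ is upward closed, $p,q\ge0$. Each coordinate has infimum zero on $\mathcal C$ and positive supremum on $\mathcal R$, so in fact $p,q>0$. Rescale so that $(p,q)=(\theta,(1+1/\theta)\kappa^2)$ for some $\theta>0$. This linear form equals $F$ on the ray $\theta^2v=\kappa^2z$. Its infimum over $\mathcal C$ is therefore at most $\sigma^2$, which proves (12).

*Step 2: splitting the noise.* Let $\Sigma$ be the covariance of $P_w$. Fix $\chi\in(0,1)$ and set

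$$s^2=\chi\sigma^2,\qquad\theta'=\chi^2\theta,\qquad\lambda=\frac1{1+\theta'},\qquad\beta^2=\chi^2(1+1/\theta)\kappa^2.$$

Define

$$A=s^2I-\theta'\Sigma=\chi^2(\sigma^2I-\theta\Sigma)+(\chi-\chi^2)\sigma^2I.$$

By (12) and stationarity, $A$ is positive definite and $a^\top Aa\ge\beta^2\max_j|a_j|^2$. Therefore

$$\delta^\top A^{-1}\delta=\sup_{a\ne0}\frac{\langle a,\delta\rangle^2}{a^\top Aa}\le\frac{\|\delta\|_1^2}{\beta^2}.$$

Write $s\xi$ in law as $N_1+N_2$, where the summands are independent centered Gaussians with covariances $\lambda A$ and $\theta'(\Sigma+\lambda A)$. These covariances sum to $s^2I$.

The first summand absorbs the perturbation. Let $X^\circ\sim P_w$, and compare $(X,X+\delta+N_1)$ with $(X^\circ,X^\circ+N_1)$. The chain rule, convexity and data processing give

$$D\big(\operatorname{Law}(X+\delta+N_1)\,\|\,\operatorname{Law}(X^\circ+N_1)\big)\le D(Q\|P_w)+\frac{r^2}{2\lambda\beta^2}.\tag{13}$$

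The second summand contracts this divergence. If $\pi$ has log-Sobolev constant at most $K$, then

$$D(\pi'*\gamma_h\|\pi*\gamma_h)\le\frac K{K+h^2}D(\pi'\|\pi)\tag{14}$$

for every $\pi'$ (Klartag and Ordentlich, 2024, Theorem 1.6, upper bound). An invertible affine map makes $X^\circ+N_1$ standard Gaussian, so that $K=1$, and gives $N_2$ covariance $\theta'I$. Adding $N_2$ thus multiplies the bound (13) by $\lambda$. This is (7) with $C=0$. As $\chi\uparrow1$, we have $\beta^2(1-\lambda)\to\kappa^2$.

*Step 3: log-Sobolev streams.* Replace $\Sigma$ by $\tau^2I$ and $\operatorname{var}(a)$ by $\tau^2|a|^2$. Then (12) holds with $\kappa=\sqrt{\sigma^2+\tau^2}-\tau$ and $\theta=\kappa/\tau$. Now $A=A_0I$ is scalar, and (13) is unchanged. Log-Sobolev constants are subadditive under convolution (Chafaï, 2004), so $X^\circ+N_1$ has constant at most $K=\tau^2+\lambda A_0$. The covariance of $N_2$ is $\theta'KI$, so (14) again gives the factor $\lambda$. ∎

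## B Proof of Lemma 4.4

**Statement.** *A stream in (B) satisfies (7) with $\lambda=\eta(s)$, $\beta=s$ and $C=\Delta/s^2$. Moreover, $\eta(s)\to\eta(\sigma)$ as $s\uparrow\sigma$.*

*Proof.* First take $\delta=0$ and $Y=X+s\xi$. Given $X_{<j}$, the item $Y_j$ is independent of $Y_{<j}$. The chain rule and convexity give the usual tensorization bound

$$
\begin{aligned}
D(\operatorname{Law}(Y)\|P_w*\gamma_s)&\le\sum_j\mathbb E\,D(\operatorname{Law}(Y_j\mid X_{<j})\|\nu*\gamma_s)\\
&\le\eta(s)\sum_j\mathbb E\,D(\operatorname{Law}(X_j\mid X_{<j})\|\nu)=\eta(s)D(Q\|P_w).
\end{aligned}
$$

For general $\delta$, let $q_u$ be the density of $Y_u=X+u\delta+s\xi$, and let $p$ be the density of $P_w*\gamma_s$. Both are Gaussian mixtures with compactly supported centers, which justifies differentiation under the integral and integration by parts. We obtain

$$\frac d{du}D(q_u\|p)=\mathbb E\big\langle\delta,\nabla\log(q_u/p)(Y_u)\big\rangle.$$

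With $X^\circ\sim P_w$, differentiating the Gaussian kernel gives

$$s^2\nabla\log\frac{q_u}p(y)=\mathbb E[X\mid Y_u=y]-\mathbb E[X^\circ\mid X^\circ+s\xi=y]+u\,\mathbb E[\delta\mid Y_u=y].$$

Since $Q\ll P_w$, every item of the first two conditional means lies in the convex hull of the support of $\nu$. Corresponding items therefore differ by at most $\Delta$. The derivative is thus at most $(\Delta r+ur^2)/s^2$. Integrating over $u\in[0,1]$ proves (7).

For continuity, fix $\nu'$ with $D_0=D(\nu'\|\nu)<\infty$. Let $m'(y)$ and $m(y)$ be the posterior means of one item under the priors $\nu'$ and $\nu$, observed in Gaussian noise of variance $v$. The relative de Bruijn identity (Klartag and Ordentlich, 2024, Proposition 1.5) gives

$$-\frac d{dv}D(\nu'*\gamma_{\sqrt v}\|\nu*\gamma_{\sqrt v})=\frac1{2v^2}\int|m'-m|^2\,d(\nu'*\gamma_{\sqrt v}).$$

The difference of the means is at most $\Delta$ times the total variation between the posteriors. By the chain rule, the average relative entropy between the posteriors is at most $D_0$. Pinsker's inequality therefore bounds the right-hand side by $\Delta^2D_0/(4v^2)$. Integrating and taking the supremum over $\nu'$ yields

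$$0\le\eta(s)-\eta(\sigma)\le\frac{\Delta^2}4\big(s^{-2}-\sigma^{-2}\big).\qquad∎$$

## C Proof of Theorem 7.1

Lemma 5.1 and its proof apply to any noise law.

*Part 1.* A smoothed clean item has bounded support. The complement of that support is a trigger of constant cost.

*Part 2.* Choose $B$ as in Proposition 6.1 for the given noise, and put $k=\lceil16\log w\rceil$. Let $\mathcal T_w$ consist of the blocks of $k$ items of which at least half satisfy $\langle e_1,z\rangle\ge B/2$. By Hoeffding's inequality, a smoothed clean block qualifies with probability at most $e^{-k/8}\le w^{-2}$. A block shifted by $Be_1$ in every item qualifies with probability at least $1-w^{-2}$. This is a trigger of cost $kB$.

*Part 3.* Only the lower bound on $\epsilon_w$ remains. Let $N_0$ be the exponential-tailed component of the noise on one item. Let $\pi$ be the law of $x_0+N_0$, and put $Kf(x)=\mathbb Ef(x+N_0)$. We first show that $K:L^2(\pi)\to L^q(\nu)$ is a contraction for some $q>2$.

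Fix $M>e^{\Delta/\varsigma}$. On the support of $\nu$, the density of $K(x,\cdot)$ with respect to $\pi$ lies in $[1/M,M]$. Thus $K=M^{-1}\pi+(1-M^{-1})K'$, where $K'$ is a Markov kernel taking $\nu$ to $\pi$. For $f$ of mean zero, it follows that

$$\|Kf\|_2\le(1-M^{-1})\|f\|_2,\qquad\|Kf\|_\infty\le M\|f\|_2.$$

Use $\|g\|_q\le\|g\|_2^{2/q}\|g\|_\infty^{1-2/q}$ and take $q>2$ sufficiently close to $2$. Then $(q-1)\|Kf\|_q^2\le\|f\|_2^2$ for all such $f$.

For a constant $a$ and a mean-zero $g$, we have $\|a+g\|_q^2\le a^2+(q-1)\|g\|_q^2$ (Rio, 2009). Taking $g=Kf$ proves $\|K(a+f)\|_q\le\|a+f\|_2$. By Minkowski's integral inequality, $K^{\otimes w}$ is also a contraction from $L^2$ to $L^q$.

Now apply Lemma 4.1, with $N$ consisting of $w$ independent copies of $N_0$. Put $p_j=\int v_j\,d\pi^{\otimes w}$, so that $\sum_jp_j\le1$. Since $v_j\le1$,

$$\|U_j\|_{L^q(P_w)}\le\|v_j\|_{L^2(\pi^{\otimes w})}\le\sqrt{p_j}.$$

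The form of the noise density gives $U_j(X+u\delta)\le e^{r/\varsigma}U_j(X)$. By (5), the norm of $|\delta_j|$ with exponent conjugate to $2q$ is at most $\epsilon(r/\epsilon)^{1/(2q)}$. Hölder's inequality yields

$$m\le e^{r/(2\varsigma)}\epsilon\,(r/\epsilon)^{1/(2q)}\sum_jp_j^{1/4}\le e^{r/(2\varsigma)}\,w\epsilon\,(r/\epsilon)^{1/(2q)}w^{-1/4}.$$

Take $r=b\log w$ and $\epsilon=c\log w/w$, with $0<b<\varsigma(1/2-1/q)$. Then $m\to0$, so $\limsup_wL_w(\epsilon)\le c/b$. Choosing $c<b/2$ gives $\epsilon_w=\Omega(\log w/w)$. ∎

## D The Constant $\kappa$ for Gaussian Streams

Let $\tau^2=\sup_{a\ne0}\operatorname{var}(a)/|a|^2$. The expression in (3) decreases in $\operatorname{var}(a)$, and $|a|\ge1$. Hence $\kappa\ge\sqrt{\sigma^2+\tau^2}-\tau$ when $\tau<\infty$. For a white stream, a one-term filter gives equality.

If $\tau=\infty$, take unit filters with diverging variance, shift their supports away from $0$, and add a unit vector at $0$. The resulting filters have $|a|^2=2$ and diverging variance, so $\kappa=0$. Thus $\kappa>0$ exactly when the stream has a bounded spectral density.

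Finally, we prove (2). Let $d=1$, and normalize $S$ by $\operatorname{var}(a)=\int|\hat a|^2S\,d\omega/2\pi$. For $0<\theta<\sigma^2/\|S\|_\infty$, put

$$M(\theta)=\int_{-\pi}^\pi(\sigma^2-\theta S)^{-1}\frac{d\omega}{2\pi}.$$

The Cauchy–Schwarz inequality gives

$$a_0^2\le M(\theta)\big(\sigma^2|a|^2-\theta\operatorname{var}(a)\big).$$

The constant $M(\theta)$ is optimal, because trigonometric polynomials approximate $(\sigma^2-\theta S)^{-1}$ in $L^2$.

Thus (12) holds with $\kappa$ replaced by $\kappa_\theta=((1+1/\theta)M(\theta))^{-1/2}$. By the AM–GM inequality, $2\kappa_\theta\sqrt{\operatorname{var}(a)}+\kappa_\theta^2\le\sigma^2|a|^2$ whenever $|a_0|=1$. This says that $\kappa_\theta\le\kappa$.

Conversely, Appendix A provides a value $\theta_0$ satisfying (12), and necessarily $\theta_0\le\sigma^2/\|S\|_\infty$. For $\theta<\theta_0$, the optimality of $M(\theta)$ gives $M(\theta)^{-1}\ge(1+1/\theta_0)\kappa^2$. Letting $\theta\uparrow\theta_0$ shows that $\sup_\theta\kappa_\theta\ge\kappa$, which proves (2). ∎
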